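# The Rate–Distance Tradeoff of Codes with Strict Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code with strict $t$ availability has no parity checks other than its local ones, so its minimum distance must come from these checks alone. We ask how much rate this costs. For binary codes with locality two, we answer the question to first order as $t\to\infty$. The best rate at minimum distance $d>t$ is $(1+o(1))\max\{\frac1{2d},\frac1{3t}\}\log_2 t$. The best rate of long codes with fixed relative distance $0<\delta<\frac12$ is $\big(\frac{(1-\delta)(1-2\delta)}{3-6\delta+4\delta^2}+o(1)\big)\frac{\log_2t}{t}$, which is a constant factor below what general codes with availability achieve. For availability three, locality $r\ge2$ and distance at least $2r+2$, the best rate exceeds $1-\frac3{r+1}$ by $\Theta(r^{-2})$. Consequently, the transpose identity of Balaji and Kumar fails under a distance constraint. The upper bounds hold over every finite field, and the constructions are binary.

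## I. Introduction

Let $\mathcal C$ be a linear $[n,k]$ code over $\mathbb F_q$. Logarithms are to base 2, and $H_2$ is the binary entropy function.

**Codes with Availability.** $\mathcal C$ is an $(n,k,r,t)_a$ code if each coordinate lies in the supports of $t$ dual codewords of weight at most $r+1$, and these supports are otherwise disjoint.

**Codes with Strict Availability.** Following [1], $\mathcal C$ is an $(n,k,r,t)_{sa}$ code if it *equals* the null space of a matrix $H$ with row weight $r+1$ and column weight $t$, in which the supports of any two rows share at most one coordinate. Its rate is at least the *design rate* $1-\frac t{r+1}$, and its minimum distance is at least $t+1$.

One can raise the distance of a code with availability by adding global parity checks. Strict availability does not allow this. Let $R_q(r,t;d)$ be the supremum of $k/n$ over $(n,k,r,t)_{sa}$ codes over $\mathbb F_q$ with minimum distance at least $d$. Let $R_q^*(r,t;\delta)$ be the limit superior, as $n\to\infty$, of the best rate at distance at least $\delta n$. We study how these quantities depend on $d$ and $\delta$.

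### A. Background

Tamo, Barg and Frolov [2] bounded the rate of codes with availability. Wang, Zhang and Liu [3] constructed strict availability codes of rate $\frac r{r+t}$ and distance $t+1$. Balaji and Kumar [1] proposed strict availability codes as candidates for the best rate. By transposing $H$, they showed that the optimal rate $R(r,t)$ of this class satisfies

$$R(r,t)=1-\frac t{r+1}+\frac t{r+1}R(t-1,r+1).\tag{1}$$

Thus, when distance is ignored, the cases $t=3$ and $r=2$ are the same problem.

For binary codes with $r=2$, rate bounds of the form $(1+o(1))\frac{\log t}t$ follow from Ben-Sasson and Viderman [4] and from Iceland and Samorodnitsky [5]. Kadhe and Calderbank [6] treat the binary strict cases $r=2$ and $t=3$ by a covering radius argument. The simplex code has $r=2$, distance $t+1$ and rate $(1+o(1))\frac{\log t}{2t}$.

These rate bounds do not involve the minimum distance. Distance bounds for codes with availability appear in [1], [2], [7], [8], and for codes with checks of bounded weight in [9]. We know of no earlier determination of the tradeoff for the strict class with $t\ge3$.

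### B. Our Contributions

1. In Section II we show that an $(n,k,r,3)_{sa}$ code with distance at least $2r+2$ has rate at most $1-\frac3{r+5}$.
2. In Section III we bound $R_q(2,t;d)$ and $R_q^*(2,t;\delta)$ for large $t$. The main step splits an arbitrary $(n,k,2,t)_{sa}$ code into parts of rank about $\log t$.
3. In Section IV we give binary constructions, mostly probabilistic. They meet the binary bounds of Section III to first order. They also meet the bound of Section II within a factor 6 in the excess over the design rate.

Corollary 5 collects the resulting formulas.

### C. Notation

We call coordinates *points* and identify each with its column in a generator matrix. The dimension of the span of a set $X$ of points is $\operatorname{rk}(X)$, and $\operatorname{rk}(X|Z)=\operatorname{rk}(X\cup Z)-\operatorname{rk}(Z)$. When $r=2$, the supports of the rows of $H$ are called *triples*.

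*Shortening on $Z$* means working modulo the span of $Z$. A point is then *live* if it is nonzero. A *class* is a maximal set of proportional live points. Dinur and Kaufman [10] also bound dimension by shortening and following such classes as they merge.

A pair $\{x,y\}$ *repairs* $b$ if $b,x,y$ satisfy a linear relation with three nonzero coefficients. We use two elementary facts.

**(F1)** Suppose $\{x,y\}$ repairs a live point $b$, and neither $x$ nor $y$ is in the class of $b$. Then $b,x,y$ are live and lie in three distinct classes. Shortening on $b$ merges the classes of $x$ and $y$.

**(F2)** If each point of $X$ lies in a random subspace $W$ with probability at least $1-\epsilon$, then $(1-\epsilon)\operatorname{rk}(X)\le\mathbb E\dim W$. To see this, count the members of a fixed basis chosen from $X$ that lie in $W$.

## II. A Bound on the Rate of $(n,k,r,3)_{sa}$ Codes with Large Minimum Distance

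For $t=3$, the excess over the design rate is $O(r^{-3/2})$ by [1]. For binary codes it is $O(r^{-2}\log r)$, by transposing the bounds of [4]–[6].

**Theorem 1.** *An $(n,k,r,3)_{sa}$ code over $\mathbb F_q$ with minimum distance at least $2r+2$ satisfies*

$$\frac kn\le1-\frac3{r+5}=1-\frac3{r+1}+\frac{12}{(r+1)(r+5)}.\tag{2}$$

*Proof.* We work with the null space of $H^T$, of dimension $k'$. It has $m=3n/(r+1)$ points, each on $r+1$ triples. Any $2r+1$ columns of $H$ are independent. Hence a set of $s\le2r$ points contains at most $s$ triples.

Give a class $A$ the weight $|A|+3$. The total weight is at most $4m$ at the start, and shortening never increases it.

Call a triple *proper* if its points are live and lie in three distinct classes. The live points in the span of a proper triple form a *line*. For a live point $x$, let $a(x)$ and $\nu(x)$ be the numbers of proper triples and of lines containing $x$.

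**Greedy Algorithm.** While a live point exists:

1. If some line has at least $2r+1$ points, shorten on two points that span it.
2. Otherwise, shorten on a live point $x$ with $a(x)\le3\nu(x)$.

**Analysis.** A line has at least three classes, so step 1 removes weight at least $2r+1+9=2(r+5)$.

In step 2 each line contains at most as many triples as points. Therefore $\sum_xa(x)\le3\sum_x\nu(x)$, and the required $x$ exists. Let its class have size $s$. By (F1), each improper triple through $x$ contains another point of this class, so $a(x)\ge r+2-s$.

Shortening on $x$ removes its class. It also merges at least two other classes on each line through $x$, and different lines involve different classes. The weight thus falls by at least $s+3+3\nu(x)\ge r+5$.

It follows that $k'\le4m/(r+5)$. Substituting in $k=n-m+k'$ gives (2). ∎

## III. Bounds on the Rate of $(n,k,2,t)_{sa}$ Codes with Given Minimum Distance

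For $0<x\le1$ put

$$G(x)=1-\frac{x}{1-(1-x)^3}=1-\frac1{3-3x+x^2}.$$

**Theorem 2.** *For every $\eta>0$ there is a $t_0$ such that the following hold for all $t\ge t_0$, all $q$, all $d$ and all $0<\delta<1-1/q$:*

$$R_q(2,t;d)\le(1+\eta)\max\Big\{\frac1{3t},\frac{q-1}{qd}\Big\}\log t,\tag{3}$$

$$R_q^*(2,t;\delta)\le\Big(G\Big(\frac{q\delta}{q-1}\Big)+\eta\Big)\frac{\log t}{2t}.\tag{4}$$

Throughout this section we fix $0<\epsilon<1/100$ and an $(n,k,2,t)_{sa}$ code, with $t$ large in terms of $\epsilon$ alone. Put $\Lambda=n(\log t)/t$. Constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

### A. Points with Many Repair Pairs

The first lemma is a fractional variant of the matching lemmas of [11] and [4]. We need it over every field, with leading constant $\frac12$.

**Lemma 1.** *Let $E,X$ be sets of points of a linear code, and let $T\ge16$. Suppose that for each $b\in X$ the pairs in $E$ that repair $b$ can be given nonnegative weights with total at least $T$, and with total at most $1$ at each point. Then*

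$$\operatorname{rk}(X)\le\Big(1+\frac4{\sqrt{\log T}}\Big)\frac{|E|\log T}{2T}.$$

*Proof.* Put $\theta=1/\sqrt{\log T}\le\frac12$. The size of a class will count only its points in $E$. Let $s_x$ be the size of the class of $x$, with $s_x=\infty$ if $x$ is not live. The potential

$$\Phi=\sum_{x\in E}\log\min(s_x,T)$$

lies in $[0,|E|\log T]$ and never decreases under shortening.

We shorten on one point at a time until no point of $X$ is live. If some class has size at least $\theta T$, we shorten on one of its points. This happens at most $|E|/(\theta T)$ times.

Otherwise we shorten on a live $b\in X$. The pairs avoiding the class of $b$ have total weight at least $(1-\theta)T$. By (F1), each of them joins two classes that now merge.

Consider a new class of size $s$. Let its largest old class have size $s_1<T/2$, and let the joining pairs inside it have weight $w$. Then $w\le\min(s/2,\,s-s_1)$.

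- If $s\ge2s_1$, each of its points adds at least $1$ to $\Phi$, for a gain of at least $s\ge2w$.
- If $s<2s_1$, then $s<T$, and the gain is at least $sH_2(s_1/s)\ge2(s-s_1)\ge2w$.

So this step raises $\Phi$ by at least $2(1-\theta)T$. The total number of steps is at most $\frac{|E|}{\theta T}+\frac{|E|\log T}{2(1-\theta)T}$, which gives the claim. ∎

### B. Creating Repair Pairs by Random Shortening

For a nonempty set $Y$ of points, let $\deg(Y)$ be the minimum, over $b\in Y$, of the number of triples through $b$ contained in $Y$. Let $\Gamma(b)$ be the set of other points of these triples. Note that $|Y|>2\deg(Y)$. Fix the constants

$$J=\Big\lceil\frac{\log(2/\epsilon)}{\log(1+\epsilon)}\Big\rceil,\qquad\gamma=\frac\epsilon{2J+2},\qquad\tau=\frac4{\epsilon^5\gamma^4}.$$

For $c\in Y$, let $\sigma_c$ exchange $x$ and $y$ for every triple $\{c,x,y\}\subseteq Y$ and fix all other points. Strict availability makes $\sigma_c$ a permutation of $Y$.

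A *random word* consists of $\ell=\lceil\tau|Y|/t\rceil$ independent uniform letters $c_1,\dots,c_\ell\in Y$. It defines $\pi=\sigma_{c_\ell}\cdots\sigma_{c_1}$. After shortening on the letters, $\pi(x)$ equals $x$ times a nonzero scalar, for every $x\in Y$. Put

$$f_b(x)=\Pr[x\in\pi(\Gamma(b))].$$

Then $0\le f_b\le1$ and $\sum_xf_b(x)\le2t$, so the set $\{f_b>h\}$ has at most $2t/h$ points. Call $b$ *$h$-flat in $Y$* if $f_b$ exceeds $(1+\epsilon)h$ at no more than $\epsilon t$ points.

**Lemma 2.** *Let $\deg(Y)\ge(1-\epsilon)t$ and $\epsilon\le h\le2$.*

*(a) The set of $h$-flat points has rank at most $(1+O(\epsilon))\,h|Y|\frac{\log t}{2t}$.*

*(b) If $b$ is not $h$-flat, then $\{f_b>h\}$ contains a nonempty set $Y'$ with $\deg(Y')\ge\deg(Y)-2\gamma t$.*

*Proof.* (a) Take $L=\lceil\epsilon^{-4}\rceil$ independent words, with permutations $\pi_1,\dots,\pi_L$. Shorten on the set $Q$ of all their letters, which has size $O_\epsilon(|Y|/t)$.

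Let $b$ be $h$-flat. For each $j$ and each triple $\{b,x,y\}\subseteq Y$, add weight $1/L$ to the pair $\{\pi_j(x),\pi_j(y)\}$. These pairs repair $b$ in the shortened code, and their total weight is at least $(1-\epsilon)t$.

Let $F(x)$ be the weight at $x$. It is an average of $L$ independent indicators with mean $f_b(x)$, so $\mathbb E\|F-f_b\|_2^2\le2t/L$. Using $(u-a)_+\le u^2/(4a)$ for $a>0$, we get

$$\sum_x\big(F(x)-(1+2\epsilon)h\big)_+\le\epsilon t+\frac{\|F-f_b\|_2^2}{4\epsilon h}.$$

The last term has mean at most $\epsilon^2t$. Hence, with probability at least $1-\epsilon$, the left side is at most $2\epsilon t$. Call $b$ *good* in that event.

For good $b$, removing total weight at most $2\epsilon t$ brings the weight at every point down to at most $(1+2\epsilon)h$. After rescaling, the good points satisfy the hypothesis of Lemma 1 with $E=Y$ and $T=\frac{(1-3\epsilon)t}{(1+2\epsilon)h}$.

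Since $\log T=\log t+O_\epsilon(1)$, the good points and $Q$ together have rank at most $(1+O(\epsilon))h|Y|\frac{\log t}{2t}$. Now apply (F2).

(b) We use the level set argument from the proof of Cheeger's inequality. Join two points of $Y$ if they share a triple contained in $Y$. Let $P$ be the average of the permutation matrices $\sigma_c$.

Then $|Y|(I-P)$ is the Laplacian of this simple graph, so the eigenvalues of $P$ lie in $[0,1]$. Also $f_b=P^\ell\mathbf 1_{\Gamma(b)}$. Since $\lambda^{2\ell}(1-\lambda)\le1/(2\ell)$ on $[0,1]$,

$$\sum_{\text{edges }xy}(f_b(x)-f_b(y))^2=|Y|\,\langle f_b,(I-P)f_b\rangle\le\frac{|Y|\,t}{\ell}\le\frac{t^2}\tau.$$

Let $\partial(u)$ be the number of edges leaving $\{f_b>u\}$. At most $4t^2/h$ edges meet $\{f_b>h\}$. By Cauchy–Schwarz,

$$\int_h^{(1+\epsilon)h}\partial(u)\,du\le\frac{2t^2}{\sqrt{h\tau}}\le\epsilon h\,\gamma^2t^2 .$$

So some $u\in[h,(1+\epsilon)h]$ has $\partial(u)\le\gamma^2t^2$. The set $U=\{f_b>u\}$ has more than $\epsilon t$ points, because $b$ is not $h$-flat.

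Delete from $U$ the points that lie on at least $\gamma t$ leaving edges. There are at most $\gamma t<\epsilon t$ of them. Each remaining point loses at most $\gamma t$ triples that leave $U$, and at most $\gamma t$ triples through deleted points. The remaining set is the required $Y'$. ∎

### C. Splitting the Code into Parts of Small Rank

We write $B_A=\bigcup_{i\in A}B_i$.

**Lemma 3.** *The points can be partitioned into sets $B_0,B_1,\dots,B_N$ such that $\operatorname{rk}(B_0)=O(\epsilon\Lambda)$, $|B_i|\ge2(1-\epsilon)t$ for $i\ge1$, and*

$$\operatorname{rk}(B_A)\le(1+O(\epsilon))|A|\log t+\epsilon^2\Lambda\qquad\text{for all }A\subseteq[N].\tag{5}$$

*Proof.* Call a nonempty set $S$ a *block* if $\deg(S)\ge(1-\epsilon)t$, $|S|\le2t/\epsilon$, and all its points are $h$-flat in $S$ for $h=2(1+\epsilon)t/|S|$. The first two conditions ensure that $\epsilon\le h\le2$. By Lemma 2(a), a block has rank at most $(1+O(\epsilon))\log t$.

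We claim that every nonempty $Y_0$ with $|Y_0|\le2t/\epsilon$ and $\deg(Y_0)\ge(1-2\gamma)t$ contains a block. Otherwise Lemma 2(b) gives nonempty sets $Y_0\supset Y_1\supset\dots\supset Y_J$ with

$$|Y_{j+1}|\le\frac{|Y_j|}{1+\epsilon},\qquad\deg(Y_j)\ge(1-2(j+1)\gamma)t\ge(1-\epsilon)t.$$

Then $|Y_J|\le t$, which contradicts $|Y_J|>2\deg(Y_J)$.

Let $S_1,\dots,S_N$ be a maximal family of disjoint blocks, and place $S_i$ in $B_i$. From now on, words and the functions $f_b$ refer to $Y=[n]$. Let $B_0$ consist of the $\epsilon$-flat points outside the blocks. Lemma 2(a) gives the bound on its rank.

Let $b$ be any remaining point. By Lemma 2(b) and the claim, $\{f_b>\epsilon\}$ contains a block $S$. By maximality, $S$ meets some $S_i$. A common point lies on at least $(1-2\epsilon)t$ triples contained in both blocks, so $|S\cap S_i|\ge t$. Hence $\sum_{x\in S_i}f_b(x)\ge\epsilon t$. Place $b$ in $B_i$.

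To prove (5), let a *trial* consist of two independent words, and let $b\in B_i\setminus S_i$. With probability at least $\frac12$, the first word has a letter in $\Gamma(b)$. The first such letter $c$ is uniform on $\Gamma(b)$, and so is $\sigma_c(b)$.

The second word sends $\sigma_c(b)$ into $S_i$ with probability $\sum_{x\in S_i}f_b(x)/(2t)\ge\epsilon/2$. When both events occur, $b$ lies in the span of $S_i$ and the letters.

Let $Q$ be the set of letters of $\lceil4\epsilon^{-2}\rceil$ independent trials, so that $|Q|=O_\epsilon(n/t)$. Each point of $B_A$ lies in the span of $Q\cup\bigcup_{i\in A}S_i$ with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$. Now (F2) gives (5). ∎

### D. Proof of Theorem 2

**Step 1: making the ranks add up.** Note that $N\le n/t$. Let $\Omega$ contain each $i\in[N]$ independently with probability $\epsilon$. Put $Z=B_0\cup B_\Omega$ and $\rho_i=\operatorname{rk}(B_i|Z)$. For any $I\subseteq[N]$, adding the parts in increasing order gives

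$$\mathbb E\operatorname{rk}(B_{\Omega\cap I})=\epsilon\sum_{i\in I}\mathbb E\operatorname{rk}\big(B_i\,\big|\,B_{\Omega\cap I\cap[i-1]}\big)\ge\epsilon\sum_{i\in I}\mathbb E\rho_i .$$

By Lemma 3, therefore,

$$\mathbb E\operatorname{rk}(Z)=O(\epsilon\Lambda),\qquad\sum_{i\in I}\mathbb E\rho_i\le|I|\log t+O(\epsilon\Lambda).\tag{6}$$

**Step 2: the checks that join the parts.** Fix $Z$, and let $\mathcal C_Z$ be the space of codewords vanishing on $Z$. Let $V_i$ be its projection on $B_i$, padded with zeros, so that $\dim V_i=\rho_i$. Put $V=\bigoplus_{i=1}^NV_i$.

Because $\mathcal C$ is the whole null space of $H$, we have $\mathcal C_Z=V\cap\ker H$. Choose $m'=\dim V-\dim\mathcal C_Z$ rows of $H$ that cut $\mathcal C_Z$ out of $V$. Then

$$k=\operatorname{rk}(Z)+\sum_{i=1}^N\rho_i-m'.\tag{7}$$

For $A\subseteq[N]$, let $m'_A$ be the number of chosen rows that meet $B_A$. Let $u_A$ be the dimension of the subcode supported in $B_A$. Then

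$$u_A\ge\sum_{i\in A}\rho_i-m'_A.\tag{8}$$

Put $d^*=qd/(q-1)$. The Plotkin bound gives $|B_A|\ge d^*(1-q^{-u_A})$. Hence

$$|B_A|\le(1-\epsilon)d^*\quad\Longrightarrow\quad u_A\le\log(1/\epsilon).\tag{9}$$

**Step 3: proof of (3).** Let $I_1=\{i\in[N]:|B_i|\le(1-\epsilon)d^*\}$ and $I_2=[N]\setminus I_1$. A row meets at most three parts. Applying (8) and (9) to single parts gives

$$3m'\ge\sum_{i\in I_1}\rho_i-N\log(1/\epsilon).$$

Substitute this in (7) and take expectations using (6):

$$k\le\Big(\tfrac23|I_1|+|I_2|\Big)\log t+O(\epsilon\Lambda).$$

Counting points gives $2t|I_1|+d^*|I_2|\le n/(1-\epsilon)$. Therefore $k/n\le(1+O(\epsilon))\max\{\frac1{3t},\frac1{d^*}\}\log t$.

**Step 4: proof of (4).** Take $d=\delta n$ and $\Delta=q\delta/(q-1)$, so that $d^*=\Delta n$. This time let $I_1=\{i\in[N]:|B_i|\le t/\epsilon\}$. Its complement $I_2$ has at most $\epsilon n/t$ elements.

Let $A$ contain each $i\in I_1$ independently with probability $\xi=(1-2\epsilon)\Delta$. The variance of $|B_A|$ is at most $\Delta nt/\epsilon$. By Chebyshev's inequality, $|B_A|>(1-\epsilon)d^*$ with probability at most $t/(\epsilon^3\Delta n)$.

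As $u_A\le n$, it follows from (9) that $\mathbb E_Au_A$ stays bounded as $n\to\infty$. A row meets $B_A$ with probability at most $1-(1-\xi)^3$. Averaging (8) therefore gives

$$m'\ge\frac{\xi}{1-(1-\xi)^3}\sum_{i\in I_1}\rho_i-o(n).$$

Now use (6), (7), $N\le\frac n{2(1-\epsilon)t}$ and $G(\xi)=G(\Delta)+O(\epsilon)$. We obtain $k\le G(\Delta)\Lambda/2+O(\epsilon\Lambda)+o(n)$.

Choosing $\epsilon$ small in terms of $\eta$ proves both bounds. ∎

## IV. Constructions

### A. Binary $(n,k,r,t)_{sa}$ Codes Based on Random Gluing

The following ensemble is of the type introduced by Gallager [12] and Tanner [13].

**Construction 1.** Let $g=r+1\ge3$. A *component* is a binary matrix with row weight $g$ in which any two rows share at most one column. It has $D$ columns of weight $t-1$, called *ports*, and all its other columns have weight $t$.

Take $g$ groups of $M$ components and form their block diagonal matrix. In each group, number the $MD$ ports by an independent uniformly random bijection. For each number, add a row with ones at the $g$ ports carrying that number. We call these rows *cross checks*.

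A cross check meets each component at most once. So the null space is a code with strict $t$ availability and locality $r$. Its dimension is at least the sum of the dimensions of the component null spaces, minus $MD$.

**Lemma 4.** *Let $\beta>0$. Suppose every nonzero word in the null space of each component is nonzero on at least $a=\max(3,\beta D)$ ports. There is an $\alpha>0$, depending only on $\beta$ and $g$, such that with probability at least $\frac12$ every nonzero codeword is nonzero on more than $\alpha M$ components.*

*Proof.* Define $\alpha<\frac12$ by $(2\alpha)^{\beta/6}=1/(24eg)$. Suppose a codeword is nonzero on $j$ components, where $1\le j\le\alpha M$. Its set $W$ of nonzero ports has size $w\in[ja,jD]$. There are at most $(egM/j)^j2^{jD}$ such sets.

No cross check meets $W$ exactly once. So when the numbers of the ports of $W$ are revealed in turn, at least $w/2$ of them repeat an earlier number. Each does so with conditional probability at most $w/(MD-w)\le2j/M$. For a given $W$, this event has probability at most $2^{jD}(2j/M)^{ja/2}$.

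Since $a/2-1\ge\beta D/6$, the total failure probability is at most

$$\sum_{1\le j\le\alpha M}\Big[2eg\,4^D(2j/M)^{a/2-1}\Big]^j\le\sum_{j\ge1}3^{-j}=\frac12.\qquad∎$$

**Theorem 3.** *For each $r\ge2$ there are a $\delta_r>0$ and arbitrarily long binary $(n,k,r,3)_{sa}$ codes with distance at least $\delta_rn$ and*

$$\frac kn\ge1-\frac3{r+1}+\frac2{(r+1)(r+2)}.$$

*Proof.* Take every component to be the vertex–edge incidence matrix of $K_{r+2}$, with all $D=\binom{r+2}2$ columns as ports. Its null space has rate $\frac r{r+2}$ and distance 3. The glued code has rate at least $\frac r{r+2}-\frac1{r+1}$, which is the stated value. Apply Lemma 4 with $\beta=3/D$. ∎

### B. Binary $(n,k,2,t)_{sa}$ Codes Based on the Simplex Code

A *projective line* is a set $\{u,v,u+v\}$ of nonzero vectors in $\mathbb F_2^\mu$. A *spread* is a partition of the nonzero vectors into projective lines. We use Baker's theorem [14]: for even $\mu$, the projective lines can be partitioned into $s=2^{\mu-1}-1$ spreads.

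**Construction 2.** Let $t$ be large and $t<d_0\le2t$. Choose $\mu$ even with $2^\mu\le t/\log t<2^{\mu+2}$. Let $\kappa$ be the least odd integer that is at least $1+d_0/(s-1)$.

The points are $(\mathbb F_2^\mu\setminus\{0\})\times\mathbb Z_\kappa$. Their number is $n_0=(2+o(1))d_0$, and $\mu=(1-o(1))\log t$. Over each projective line, ordered as $(u,v,w)$, form the triples

$$\{(u,i),\,(v,i+a),\,(w,i+2a)\},\qquad i,a\in\mathbb Z_\kappa .$$

Any two of these triples share at most one point, since $\kappa$ is odd. Each choice of a spread and a value of $a$ gives a partition of the points into triples.

Select $t$ of these partitions: all $\kappa$ that belong to one spread $\Sigma_0$, and between $1$ and $\kappa-1$ for each other spread. This is possible because $\kappa+s-1\le t\le\kappa+(s-1)(\kappa-1)$. The selected triples are the rows of the parity check matrix.

**Lemma 5.** *Take any set of the above triples that includes all triples over $\Sigma_0$ and at least one over each projective line. Its null space consists of the words $c_{(u,i)}=z\cdot u$ with $z\in\mathbb F_2^\mu$. Each nonzero word has weight $\kappa2^{\mu-1}\ge\max(d_0,n_0/2)$.*

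*Proof.* Add the $\kappa$ checks through $(u,i)$ over the line $\{u,v,w\}\in\Sigma_0$. As $\kappa$ is odd, we get $c_{(u,i)}=\sum_jc_{(v,j)}+\sum_jc_{(w,j)}$, which does not depend on $i$. One check over each projective line then makes $c$ a linear function of $u$. The converse and the weight are immediate. ∎

Next we create ports. Deleting $p$ triples would give $3p$ ports of rank at most $2p$, which is too small. The following exchange avoids this.

**Construction 3.** Start with a red node joined to three leaves. Repeat the following $p-1$ times: replace a leaf by a blue node with two red children, each having two leaves. The resulting tree has $D=3p$ leaves. Each edge joins a red node to a blue node or to a leaf.

Label the leaves by $v_1,\dots,v_D\in\mathbb F_2^\mu$ with sum zero. Label each edge by the sum of the leaf labels on either side of it. The three labels at each coloured node then sum to zero. Call the labelling *admissible* if the edge labels are nonzero and distinct, and no node gives a line of $\Sigma_0$.

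Given an admissible labelling, traverse the tree and assign to each edge a point over its label. Do this so that red nodes become selected triples of Construction 2 and blue nodes become unselected triples. This is possible because, over a line outside $\Sigma_0$, every point lies on triples of both kinds.

Delete the red triples and insert the blue ones. The $D$ points on leaf edges now lie on $t-1$ triples, and all other points lie on $t$. The result is a component to which Lemma 5 applies. The word indexed by $z$ has the value $z\cdot v_l$ at port $l$.

**Theorem 4.** *As $t\to\infty$:*

*(a) $R_2(2,t;d)\ge(1-o(1))\frac{\log t}{2d}$, uniformly for $t<d\le2t$.*

*(b) $R_2^*(2,t;\delta)\ge(G(2\delta)-o(1))\frac{\log t}{2t}$ for each fixed $0<\delta<\frac12$.*

*Proof.* Part (a) follows from Construction 2 with $d_0=d$ and Lemma 5.

For (b), fix a small $\epsilon>0$ and take $d_0=t+1$. Put

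$$\Delta=2\delta,\qquad\psi(x)=1-(1-x)^3,\qquad p=\Big\lceil\frac{(1+\epsilon)\mu\Delta}{\psi(\Delta)}\Big\rceil .$$

Then $D=3p$ satisfies $(1+\epsilon)\mu\le D=O(\mu)$. Choose $0<\beta<\frac12$ with $(1+\epsilon)(1-H_2(\beta))>1$.

*The components.* Draw $v_1,\dots,v_{D-1}$ independently and uniformly, and let $v_D$ be their sum. Different edges split the leaves differently, so their labels are distinct nonzero linear forms in these vectors. The labelling therefore fails to be admissible with probability $O(D^22^{-\mu})$.

The probability that some $z\ne0$ has $z\cdot v_l=1$ for fewer than $\beta D$ indices $l$ is at most $2^{\mu-(D-1)+H_2(\beta)D}$. Both probabilities tend to zero. We condition on neither failure occurring, an event of probability at least $\frac12$.

Draw $3M$ components independently in this way and glue them by Construction 1. The rate is at least

$$\frac{\mu-p}{n_0}\ge\big(G(\Delta)-\epsilon-o(1)\big)\frac{\log t}{2t}.$$

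By Lemma 4, with probability at least $\frac12$ no nonzero codeword occupies $\alpha M$ or fewer components. Here $\alpha$ does not depend on $t$.

*Larger sets meet many cross checks.* Let $\mathcal S$ be a set of $j$ components, with $\alpha M\le j\le3\Delta M$. Suppose it contains fractions $x_1,x_2,x_3$ of the three groups. The expected number of cross checks meeting $\mathcal S$ is

$$MD\Big(1-\prod_{i=1}^3(1-x_i)\Big)\ge MD\,\psi\Big(\frac j{3M}\Big)\ge(1+\epsilon)\mu j .$$

Here we used the AM–GM inequality and the fact that $\psi(x)/x$ decreases.

Exchanging the numbers of two ports in one group changes this count by at most one. By Azuma's inequality, the count is below $\mu j+\epsilon\alpha\mu M/2$ with probability at most $\exp(-\epsilon^2\alpha^2\mu^2M/(24D))$. There are at most $2^{3M}$ sets $\mathcal S$, and $D=O(\mu)$. So for large $t$, with probability at least $\frac78$, every such $\mathcal S$ meets at least $\mu j+\epsilon\alpha\mu M/2$ cross checks.

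*Larger sets support no codeword.* Fix a numbering with this property. Fix $\mathcal S$, and a nonzero $z$ for each of its components.

Before conditioning, the values at the first $D-1$ ports of these components are independent uniform bits. Discard the at most $j$ cross checks that contain the last port of a component in $\mathcal S$. The other cross checks meeting $\mathcal S$ all hold with probability at most $2^{j-\mu j-\epsilon\alpha\mu M/2}$. Conditioning multiplies this by at most $2^j$.

Summing over $\mathcal S$ and the at most $2^{\mu j}$ choices of words gives at most $2^{9M-\epsilon\alpha\mu M/2}$. This is below $\frac18$ for large $t$.

Thus, for every $M$, with positive probability every nonzero codeword occupies more than $3\Delta M$ components. By Lemma 5, its weight is then at least $3\Delta Mn_0/2=\delta n$. Since $\epsilon$ was arbitrary, (b) follows. ∎

### C. Tightness of the Bounds

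**Corollary 5.** *As $t\to\infty$, uniformly in $d>t$,*

$$R_2(2,t;d)=(1+o(1))\max\Big\{\frac1{2d},\frac1{3t}\Big\}\log t.\tag{10}$$

*For each fixed $0<\delta<\frac12$, as $t\to\infty$,*

$$R_2^*(2,t;\delta)=\Big(\frac{(1-\delta)(1-2\delta)}{3-6\delta+4\delta^2}+o(1)\Big)\frac{\log t}t.\tag{11}$$

*For all $r\ge2$ and $d\ge2r+2$,*

$$\frac2{(r+1)(r+2)}\le R_2(r,3;d)-\Big(1-\frac3{r+1}\Big)\le\frac{12}{(r+1)(r+5)}.\tag{12}$$

*Proof.* Combine Theorems 1–4. For the term $\frac1{3t}$ in (10), note that $R_2(2,t;d)\ge R_2^*(2,t;\delta)$ for all $d$ and all $\delta>0$, and that $G(2\delta)\to\frac23$ as $\delta\to0$. ∎

**Remark 1 (The price of distance).** By (10), raising the distance from $t+1$ to $3t/2$ costs one third of the simplex rate. Raising it further, to any value independent of $n$, costs nothing more to first order. For $d\ge3t$, (3) shows that no other field improves on the binary constant $\frac13$.

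**Remark 2 (The price of strictness).** Concatenate Construction 2, for $d_0=t+1$, with a Gilbert–Varshamov code over $\mathbb F_{2^\mu}$ of relative distance $2\delta$. This gives long binary $(n,k,2,t)_a$ codes of relative distance at least $\delta$ and rate $(1-2\delta-o(1))\frac{\log t}{2t}$. The ratio of this rate to (11) tends to

$$1+\frac{(1-2\delta)^2}{2(1-\delta)}>1 .$$

So for large $t$, binary strict availability codes of locality two are suboptimal at every fixed $0<\delta<\frac12$. In particular, no bound valid for all codes with availability can imply (4).

**Remark 3 (The transpose identity).** Take $t=3$ in (1), and restrict both sides to binary codes of distance at least $d\ge2r+2$. By (12), the left side exceeds the design rate by $\Theta(r^{-2})$. By (10), the right side exceeds it by $(1+o(1))r^{-2}\log r$. The identity therefore fails under this constraint for all large $r$.
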